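# A short proof of ergodicity for the adaptive multiple-try Metropolis algorithm on bounded spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fontaine and Bédard proved that their adaptive multiple-try Metropolis algorithm is ergodic on compact state and parameter spaces, under boundedness, continuity and Lipschitz conditions. We give a short, self-contained proof based on a single one-step inequality. It uses no coupling, iterated transitions, recurrence theory or Lipschitz estimates. We assume a bounded target density with bounded support, and Gaussian random-walk proposals whose parameters stay in a compact set and have vanishing increments. For general weights, we keep the original assumptions that the support is compact and that the averaged acceptance probabilities are continuous. For the usual weights, neither is needed with independent candidates. The same is true of the algorithm's three correlated sampling schemes when the target is continuous almost everywhere.

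*Keywords:* adaptive MCMC, Doeblin condition, ergodicity, multiple candidates, partition of unity.

*MSC 2020 subject classifications:* Primary 60J22; secondary 65C05, 65C40.

## 1. Introduction

Let $\pi$ be a probability density on $\mathbb R^d$ whose integrals $\pi(f)$ are to be estimated. A Markov chain Monte Carlo (MCMC) method simulates a sequence $(X_n)_{n\ge0}$ and averages $f$ along it. The first guarantee asked of such a method is *ergodicity*:

$$\|\mathcal L(X_n)-\pi\|_{\rm TV}=\sup_{0\le f\le1}\big\{\mathbb E f(X_n)-\pi(f)\big\}\longrightarrow0,\qquad n\to\infty. \tag{1.1}$$

The multiple-try Metropolis (MTM) sampler of Liu, Liang and Wong (2000) chooses each move among several candidates. The adaptive Metropolis sampler of Haario, Saksman and Tamminen (2001) learns its proposal covariance during the run. Fontaine and Bédard (2022), henceforth FB, combine the two in their aMTM algorithm and prove (1.1) on compact state and parameter spaces. We follow the numbering of their December 2020 manuscript, in which the supplement appears as Appendices A and B.

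FB verify the two conditions of Roberts and Rosenthal (2007). For *bounded convergence*, they establish irreducibility, aperiodicity, Harris recurrence and the continuity of every iterated transition, and then apply a result of Craiu et al. (2015). For *diminishing adaptation*, they derive Lipschitz bounds on Gaussian densities and on MTM transitions. We show that all these steps can be omitted, together with the general theorem that they serve.

**Related work** The shortest alternative that we know of starts from a Doeblin minorization, which goes back in this setting to Haario, Saksman and Tamminen (2001). One then proves that the transitions are continuous in the parameter, uniformly in the state, and applies the coupling theorem of Roberts and Rosenthal (2007, Theorem 1). That theorem, like its extension by Fort, Moulines and Priouret (2011), compares the algorithm over a block of iterations with a chain whose parameter is frozen. Chotard (2026) also uses this comparison. He replaces Lipschitz bounds by joint continuity of the transition densities and, as we do, places the adaptation hypothesis on the parameter increments. Laitinen and Vihola (2024) give an accessible martingale treatment of ergodic averages. All these arguments control the change of transition uniformly in the state, at least on compact sets. For aMTM, small parameter increments need not provide this control (Appendix A).

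Several of our ingredients are classical. The contraction is Doeblin's. Identity (4.4) is the usual detailed balance computation for MTM (Liu, Liang and Wong, 2000; FB, Proposition B.1), and a local form of our minorization occurs in FB's proof of aperiodicity. Covering a compact parameter set by neighbourhoods with good upper envelopes is the device of Wald (1949). Fort et al. (2016) use a similar averaged modulus of continuity for the update function of a stochastic approximation.

**Principal contributions** Using a partition of unity on the parameter space, we define an upper bound $D_n$ on the distance in (1.1) and show directly that

$$D_{n+1}\le(1-\varepsilon)D_n+\eta+o(1),$$

where $\varepsilon>0$ is fixed and $\eta>0$ is arbitrary. We have not seen this argument elsewhere. It replaces the comparison with a frozen chain. It also needs only almost-everywhere continuity of the transition density in the parameter, so the uniform estimates give way to dominated convergence. The outcome, Theorem 4.1, contains the ergodicity result of FB. It drops their Lipschitz conditions, the connectedness of the support and the lower bound on $\pi$.

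**Paper organization** Sections 2 and 3 define the transitions and the algorithm. Section 4 contains the theorem and its entire proof, followed by a weak law of large numbers. Section 5 discusses the scope of the method. Appendix A gives an example that is not used in the proof.

## 2. Background

### 2.1. Multiple-try Metropolis

Write $\mathcal X=\{\pi>0\}$. Given a state $x\in\mathcal X$ and a parameter $\theta\in\Theta$, the sampler draws candidates $Y^{(1)},\dots,Y^{(K)}\in\mathbb R^d$ from a joint law with symmetric marginal densities $q^{(k)}_\theta(y|x)=q^{(k)}_\theta(x|y)$. The superscript $(-k)$ omits the $k$-th candidate. The weights $w^{(k)}_\theta(y|x)$ are finite and nonnegative, and they are positive when $y\in\mathcal X$. All functions and conditional laws are taken to be Borel in all their arguments. One iteration proceeds as follows.

1. Draw the candidates, and select the index $k$ with probability
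$$\bar w^{(k)}_\theta(Y^{(k)},Y^{(-k)}|x)=\frac{w^{(k)}_\theta(Y^{(k)}|x)}{\sum_j w^{(j)}_\theta(Y^{(j)}|x)}.$$
Put $y=Y^{(k)}$. If all weights vanish, or if $y\notin\mathcal X$, stay at $x$.
2. Draw shadow points $X_*^{(-k)}$ from the conditional law that the other candidates would have if the state were $y$ and the $k$-th candidate were $x$.
3. Move to $y$ with probability
$$\alpha=\min\left\{1,\frac{\pi(y)\,\bar w^{(k)}_\theta(x,X_*^{(-k)}|y)}{\pi(x)\,\bar w^{(k)}_\theta(y,Y^{(-k)}|x)}\right\}, \tag{2.1}$$
and otherwise stay at $x$.

For $x,y\in\mathcal X$, let

$$A^{(k)}_\theta(y|x)=\mathbb E\big[\bar w^{(k)}_\theta(y,Y^{(-k)}|x)\,\alpha\ \big|\ Y^{(k)}=y\big]$$

be the probability that a $k$-th candidate located at $y$ is selected and accepted. This expectation includes the configurations in which other candidates or shadow points fall outside $\mathcal X$. The MTM transition is then

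$$P_\theta f(x)=f(x)+\int_{\mathcal X}\{f(y)-f(x)\}\,a_\theta(y|x)\,dy,\qquad a_\theta=\sum_{k=1}^K A^{(k)}_\theta q^{(k)}_\theta. \tag{2.2}$$

### 2.2. Adaptive MCMC

An adaptive chain is a process $(X_n,\theta_n)$ in $\mathcal X\times\Theta$, adapted to a filtration $(\mathcal F_n)$, such that

$$\mathbb E[f(X_{n+1})\mid\mathcal F_n]=P_{\theta_n}f(X_n) \tag{2.3}$$

for all bounded Borel $f$. The parameter $\theta_{n+1}$ may depend on the whole past, including candidates and shadow points.

## 3. Description of the algorithm

### 3.1. General algorithm

The aMTM algorithm is an adaptive chain with transitions (2.2) and Gaussian random-walk candidates. We make three standing assumptions.

- **(H1)** The density $\pi$ is bounded, and so is the set $\mathcal X$.
- **(H2)** The set $\Theta$ is a compact subset of a Euclidean space. The density $q^{(k)}_\theta(\cdot|x)$ is that of $\mathcal N(x,S^{(k)}_\theta S^{(k)\top}_\theta)$, where $S^{(k)}_\theta$ is invertible and continuous in $\theta$ (a Cholesky factor, for instance).
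- **(H3)** The parameters stay in $\Theta$, and $\theta_{n+1}-\theta_n\to0$ in probability.

By (H1) and (H2), each $q^{(k)}_\theta(y|x)$ lies between two positive constants on $\Theta\times\mathcal X^2$. In particular, $a_\theta(y|x)$ is bounded.

We call the weights *standard* if $w^{(k)}_\theta(y|x)=\pi(y)\,v^{(k)}_\theta(y|x)$, with $v^{(k)}$ positive and continuous on $\Theta\times\mathbb R^{2d}$. Both choices used by FB are standard: weights proportional to the target have $v^{(k)}=1$, and importance weights have $v^{(k)}=1/q^{(k)}$.

FB consider four *sampling schemes* (see also Craiu and Lemieux, 2007; Bédard, Douc and Moulines, 2012). In each of them, $Y^{(j)}=x+S^{(j)}_\theta Z^{(j)}$ with $Z^{(j)}\sim\mathcal N(0,I_d)$. Given $Z^{(k)}=z$, the other vectors can be written as

$$Z^{(j)}=\psi_{kj}(z,\xi),\qquad j\ne k, \tag{3.1}$$

where the law of the noise $\xi$ does not depend on $(\theta,x,z)$.

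- *Independent, extremely antithetic and common random number candidates.* The $Z^{(j)}$ are jointly Gaussian with cross-covariances $\rho I_d$, where $\rho=0$, $-1/(K-1)$ and $1$, respectively. Here $\psi_{kj}(z,\xi)=\rho z+\xi^{(j)}$, with $\xi$ distributed as $(Z^{(j)}-\rho Z^{(k)})_{j\ne k}$.
- *Randomized quasi-Monte Carlo candidates.* Here $\psi_{kj}(z,\xi)=F^{-1}(\{F(z)+(j-k)b\}\bmod1)$. The vector $b$ is fixed, and the standard normal distribution function $F$ acts coordinatewise. We set $\psi_{kj}=0$ on the finitely many hyperplanes where this formula is undefined.

In all four schemes, every $\psi_{kj}(\cdot,\xi)$ is continuous at each point outside a fixed Lebesgue-null set $\mathcal Z$. Shadow points always follow the conditional law, as in FB's Algorithm 1; we use that definition wherever the recipes of their Table 5 differ from it.

### 3.2. Adaptation variants

In FB, the parameter $\theta$ lists a mean $\mu$, a positive definite matrix $\Sigma$ and a log-scale $\log\lambda$ for each candidate, whose proposal covariance is $\lambda\Sigma$. The updates have the form $\theta_{n+1}=\theta_n+\gamma_{n+1}H_{n+1}$ with $\gamma_n\to0$. The nonzero blocks of $H_{n+1}$ belong to the selected candidate and are as follows.

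- *AM updates* (Haario, Saksman and Tamminen, 2001): $X_{n+1}-\mu$ for the mean, and $(X_{n+1}-\mu)(X_{n+1}-\mu)^\top-\Sigma$ for the matrix.
- *ASWAM updates* (Andrieu and Thoms, 2008): the same, together with $\alpha-\alpha_*$ for the log-scale, where $\alpha_*$ is a target acceptance rate.
- *RAM updates* (Vihola, 2012): $(\alpha-\alpha_*)\,See^\top S^\top$ for the matrix, where $SS^\top=\Sigma$ and $e$ is the unit vector in the direction of $S^{-1}(y-X_n)$.

Each block is bounded because $\mathcal X$ and $\Theta$ are. Hence (H3) holds as soon as the parameters stay in $\Theta$. This can be enforced by discarding updates that leave $\Theta$, or by projecting to a nearest point of $\Theta$, which at most doubles the increment.

It is even enough that $(H_n)$ be bounded in probability. One may therefore update several candidates at once. One may also replace $X_{n+1}-\mu$ by $y-X_n$, which is one of $K$ Gaussian steps with bounded covariances.

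## 4. Validity

**Theorem 4.1.** *Assume (H1)–(H3) and one of the following.*

*(a) The set $\mathcal X$ is compact, and each $A^{(k)}_\theta(y|x)$ is continuous on $\Theta\times\mathcal X^2$. The weights and the joint law of the candidates are otherwise arbitrary.*

*(b) The weights are standard and the candidates are independent.*

*(c) The weights are standard, the candidates follow any of the four sampling schemes, and $\pi$ is continuous at almost every point of $\mathbb R^d$.*

*Then the aMTM algorithm satisfies (1.1) for every initial value in $\mathcal X\times\Theta$.*

FB assemble their result in their Section 4.1, from Proposition B.1 and Theorems B.1 and B.2. Their hypotheses imply (H1)–(H3) and (a). In particular, the continuity of $A^{(k)}$ is a condition of their Lemma B.5, and their Theorem B.2 assumes it. They also state that independent candidates with weights proportional to the target need no extra condition, and this is contained in (b). Case (c) covers the other schemes through an assumption on $\pi$ alone.

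### 4.1. Ergodicity

We first prove a general criterion and then check its three conditions. We write $\bar f=f-\pi(f)$.

**Proposition 4.1.** *Let $\mathcal X$ be bounded and $\Theta$ compact. Consider an adaptive chain satisfying (H3), whose transitions have the form (2.2) with $a$ bounded. Suppose that:*

*(i) $\pi$ is stationary for every $P_\theta$;*

*(ii) for some $\varepsilon\in(0,1)$, we have $a_\theta(y|x)\ge\varepsilon\pi(y)$ on $\Theta\times\mathcal X^2$;*

*(iii) for each $\theta$, the map $\theta'\mapsto a_{\theta'}(y|x)$ is continuous at $\theta$ for almost every $(x,y)\in\mathcal X^2$.*

*Then (1.1) holds.*

**Proof.** Fix $\eta>0$. For $U\subseteq\Theta$, let $\omega_U(x,y)=\sup_{\theta,\theta'\in U}|a_\theta(y|x)-a_{\theta'}(y|x)|$. By (iii) and bounded convergence, every point of $\Theta$ has an open neighbourhood $U$ such that

$$\iint_{\mathcal X^2}\pi(x)\,\omega_U(x,y)\,dy\,dx\le\eta. \tag{4.1}$$

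Cover $\Theta$ by finitely many such sets $U_i$. Choose continuous functions $\phi_i\ge0$ on $\Theta$ with $\sum_i\phi_i=1$ and $\phi_i=0$ outside $U_i$. Define

$$D_n=\sum_i\ \sup_{0\le f\le1}\mathbb E\big[\phi_i(\theta_n)\bar f(X_n)\big].$$

Since $\sum_i\phi_i=1$, we have $\|\mathcal L(X_n)-\pi\|_{\rm TV}\le D_n\le1$.

Fix $i$ and a Borel function $f$ with $0\le f\le1$, and put $g=\sup_{\theta\in U_i}P_\theta f$. By (ii), each $P_\theta f$ takes its values between $\varepsilon\pi(f)$ and $\varepsilon\pi(f)+1-\varepsilon$. So does $g$, and therefore $\bar g=(1-\varepsilon)\bar h$ for some $h$ with $0\le h\le1$.

For any $\theta\in U_i$, formula (2.2) gives $g(x)\le P_\theta f(x)+\int_{\mathcal X}\omega_{U_i}(x,y)\,dy$. Hence $\pi(g)\le\pi(f)+\eta$ by (i) and (4.1). It follows that

$$P_\theta\bar f\le g-\pi(f)\le(1-\varepsilon)\bar h+\eta\qquad\text{for all }\theta\in U_i. \tag{4.2}$$

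Let $\delta_{i,n}=\mathbb E|\phi_i(\theta_{n+1})-\phi_i(\theta_n)|$. This tends to $0$ by (H3), because $\phi_i$ is bounded and uniformly continuous. By (2.3) and then (4.2),

$$\begin{aligned}
\mathbb E\big[\phi_i(\theta_{n+1})\bar f(X_{n+1})\big]
&\le\mathbb E\big[\phi_i(\theta_n)P_{\theta_n}\bar f(X_n)\big]+\delta_{i,n}\\
&\le(1-\varepsilon)\,\mathbb E\big[\phi_i(\theta_n)\bar h(X_n)\big]+\eta\,\mathbb E\phi_i(\theta_n)+\delta_{i,n}.
\end{aligned}$$

Taking the supremum over $f$ and summing over $i$, we obtain

$$D_{n+1}\le(1-\varepsilon)D_n+\eta+\sum_i\delta_{i,n}. \tag{4.3}$$

Thus $\limsup_n\|\mathcal L(X_n)-\pi\|_{\rm TV}\le\limsup_nD_n\le\eta/\varepsilon$, and $\eta$ was arbitrary. $\square$

***Remark* 4.1.** The functions $\omega_U$ and $g$ are measurable for the completion of any finite Borel measure, since their strict superlevel sets are projections of Borel sets (Cohn, 2013, Section 8.4). In particular, $h$ agrees with a $[0,1]$-valued Borel function almost everywhere for $\pi+\mathcal L(X_n)$, so it is admissible in $D_n$.

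#### 4.1.1. Stationary distribution

All three conditions come from one identity. For $x,y\in\mathcal X$, define the random variable

$$V^{(k)}_\theta(y|x)=\pi(x)\,\bar w^{(k)}_\theta(y,Y^{(-k)}|x),$$

where $Y^{(-k)}$ is drawn from the state $x$, conditionally on $Y^{(k)}=y$. This is the denominator in (2.1). By the definition of the shadow points, the numerator is independent of it and is distributed as $V^{(k)}_\theta(x|y)$. Therefore

$$\pi(x)A^{(k)}_\theta(y|x)=\mathbb E\min\big\{V^{(k)}_\theta(y|x),\,V^{(k)}_\theta(x|y)\big\}, \tag{4.4}$$

with the two variables independent. The right-hand side is symmetric in $(x,y)$, and so is $q^{(k)}_\theta$. Hence $\pi(x)a_\theta(y|x)$ is symmetric. Integrating (2.2) against $\pi$ gives $\pi(P_\theta f)=\pi(f)$, which is (i).

#### 4.1.2. Minorization

The proposal densities are bounded below on $\Theta\times\mathcal X^2$. To obtain (ii), it thus suffices to bound $A^{(k)}_\theta(y|x)$ below by a positive multiple of $\pi(y)$.

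In case (a), both variables in (4.4) are positive. So $A^{(k)}$ is a positive continuous function on a compact set, and it has a positive minimum. This is enough because $\pi$ is bounded.

In cases (b) and (c), the factors $v^{(k)}$ lie between positive constants on $\Theta\times\mathcal X^2$, and the weights vanish for $y\notin\mathcal X$. There are therefore constants $c,C>0$ such that

$$c\,\pi(y)\le w^{(k)}_\theta(y|x)\le C\qquad\text{for all }k,\ \theta\in\Theta,\ x\in\mathcal X,\ y\in\mathbb R^d. \tag{4.5}$$

Both variables in (4.4) are then at least $c\,\pi(x)\pi(y)/(KC)$, so $A^{(k)}_\theta(y|x)\ge c\,\pi(y)/(KC)$.

#### 4.1.3. Continuity in the parameter

The proposal densities are continuous in $\theta$, so it suffices to prove (iii) for each $A^{(k)}$. In case (a), this is assumed.

In case (b), fix $x,y\in\mathcal X$. The expectation in (4.4) is an integral over $(y^{(-k)},x_*^{(-k)})$ against the density

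$$\prod_{j\ne k}q^{(j)}_\theta(y^{(j)}|x)\,q^{(j)}_\theta(x_*^{(j)}|y).$$

At each point of integration, this density and the minimum in (4.4) are continuous in $\theta$. The minimum is at most $\sup\pi$. By (H2), the density is bounded, uniformly in $\theta$, by a multiple of one Gaussian density. Dominated convergence gives the claim.

In case (c), fix $\theta$. Using (3.1), realize the conditional candidates for all $\theta'$ with the same noise:

$$Y^{(j)}_{\theta'}=x+S^{(j)}_{\theta'}\,\psi_{kj}\big((S^{(k)}_{\theta'})^{-1}u,\ \xi\big),\qquad u=y-x,\quad j\ne k.$$

Fix $\xi$, and fix $u$ outside the null set $S^{(k)}_\theta\mathcal Z$. Then $Y^{(j)}_{\theta'}\to Y^{(j)}_\theta$ as $\theta'\to\theta$. The limit is $x$ plus a fixed vector, so it is a continuity point of $\pi$ for almost every $x$.

By Fubini's theorem, for almost every $(x,y)\in\mathcal X^2$, all the weights therefore converge almost surely to their values at $\theta$. The limiting sum is positive, so $V^{(k)}_{\theta'}(y|x)\to V^{(k)}_\theta(y|x)$ almost surely. The same holds with $x$ and $y$ exchanged, and bounded convergence in (4.4) gives the claim.

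Proposition 4.1 now applies in all three cases, which proves Theorem 4.1. $\square$

***Remark* 4.2.** Conditions (a)–(c) can also be replaced by the bounds (4.5) together with continuity of $A^{(k)}_\theta(y|x)$ in $\theta$ alone, which follows for example from FB's Lipschitz condition (B.4). Indeed, (4.5) gives (ii) as above, and (iii) is immediate.

### 4.2. Limit theorem

FB also deduce a weak law of large numbers for bounded functions from Roberts and Rosenthal (2007). Here it follows from the same recursion.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, $N^{-1}\sum_{n=1}^Nf(X_n)\to\pi(f)$ in $L^2$, and hence in probability, for every bounded Borel function $f$.*

**Proof.** We may assume that $0\le f\le1$. Keep the notation of the proof of Proposition 4.1, and choose $m_0$ so that $\sum_i\delta_{i,n}\le\eta$ for $n\ge m_0$. Let $m\ge m_0$, and let $W\in[0,1]$ be $\mathcal F_m$-measurable. If the factor $W$ is inserted in the expectations defining $D_n$, the derivation of (4.3) remains valid for $n\ge m$. By induction,

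$$\mathbb E[W\bar f(X_n)]\le(1-\varepsilon)^{n-m}+2\eta/\varepsilon,\qquad n\ge m.$$

Apply this to $f$ with $W=\bar f(X_m)^+$, and to $1-f$ with $W=\bar f(X_m)^-$. Adding the two bounds gives

$$\mathbb E[\bar f(X_m)\bar f(X_n)]\le2(1-\varepsilon)^{n-m}+4\eta/\varepsilon,\qquad n\ge m\ge m_0.$$

Hence $\mathbb E\big[\{N^{-1}\sum_{n=1}^N\bar f(X_n)\}^2\big]\le4\eta/\varepsilon+O(1/N)$. Let $N\to\infty$ and then $\eta\to0$. $\square$

## 5. Discussion

The difficulty in adaptive MCMC is that $\theta_n$ and $X_n$ are dependent, so that $P_{\theta_n}f$ is not a fixed test function. The envelope $g$ is a fixed test function, and it inherits Doeblin's contraction exactly. Its only cost is the difference $\pi(g)-\pi(f)$. This cost is an integral against $\pi$, which is why no continuity estimate needs to be uniform in the state.

Like the result of FB, ours is restricted to bounded state and parameter spaces, which supply the global minorization and the finite cover. We do not obtain a convergence rate, a strong law or a central limit theorem.

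## Appendix A: An example without diminishing adaptation

Diminishing adaptation requires that $\sup_x\|P_{\theta_{n+1}}(\cdot|x)-P_{\theta_n}(\cdot|x)\|_{\rm TV}\to0$ in probability. We show that the assumptions of Theorem 4.1(c) do not imply it.

Take $d=1$, $K=2$ and $\pi(x)=\frac23(2-x)$ on $\mathcal X=[0,1]$. Use weights proportional to the target and common random number candidates, with $S^{(1)}_\theta=1$ and $S^{(2)}_\theta=1+\theta$ for $\theta\in[0,1]$. Consider a move from $0$ to $y\in(0,1)$, and put $r=\pi(y)/\pi(0)=1-y/2>1/2$.

At $\theta=0$, all selection probabilities equal $1/2$, so (4.4) gives $A^{(1)}_0(y|0)=A^{(2)}_0(y|0)=r/2$. As $\theta\downarrow0$, the forward selection probabilities tend to $1/2$, but the two reverse ones behave differently.

- For $k=2$, the shadow point is $\theta y/(1+\theta)\in\mathcal X$. The reverse selection probability tends to $1/2$, so $A^{(2)}_\theta(y|0)\to r/2$.
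- For $k=1$, the shadow point is $-\theta y\notin\mathcal X$. The reverse selection probability equals $1$, so $A^{(1)}_\theta(y|0)\to\min\{1/2,r\}=1/2$.

Writing $\varphi$ for the standard normal density, we conclude that

$$\lim_{\theta\downarrow0}P_\theta\big((0,1]\,\big|\,0\big)-P_0\big((0,1]\,\big|\,0\big)=\frac14\int_0^1y\,\varphi(y)\,dy>0.$$

The sequence given by $\theta_n=0$ for even $n$ and $\theta_n=1/n$ for odd $n$ thus satisfies (H3) but violates diminishing adaptation. By Theorem 4.1(c), every adaptive chain that uses these transitions and satisfies (H3) is nevertheless ergodic.
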